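# Limit laws for the level of an estimated additive frontier, and a critical number of inputs

Claude

*Autonomous unpublished manuscript*

An additive production frontier can be estimated by fitting the mean output with splines and scaling the fit until it touches the data. One firm then fixes the level of the whole frontier. We ask which firm this is and what error it passes on. Consider a fixed number $d$ of inputs, splines of degree $p$ and $N\asymp n^{1/(2p+3)}$ equally spaced knots. Suppose that the frontier is smooth and positive, the input density is continuous and positive, and the efficiency has a positive conditional density at one. We show that at every fixed point the estimate is too high by the factor $1+\{K^*+o_p(1)\}(2N\log N/n)^{1/2}$, where $K^*$ is the value of an explicit maximization problem. When the maximizer is unique, the inputs of the selected firm converge to it, and the estimated level has a limit law. For $d\le p+1$ this law is a sum of $d$ independent Gumbel variables. For $d\ge p+2$ it consists of one Gumbel variable and a possibly empty sum of logarithms of positive stable variables. The results persist under strictly satisfied monotonicity constraints and, for $p\ge2$, strictly satisfied concavity constraints.

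**Keywords:** Additive model; corrected least squares; extreme values; polynomial spline; production frontier; stable law

**AMS Subject Classification:** 62G08; 62G20; 62G32; 60G70

## 1. Introduction

A production frontier gives the largest output attainable from given inputs, and the efficiency of a firm is measured against it. One of the oldest ways to estimate it is to fit an average production function and then raise the fit until it touches the data. With a parametric fit this is corrected least squares (Greene 1980).

Martins-Filho and Yao (2007) developed a nonparametric version for a model in which output is the frontier times a random efficiency. Wang et al. (2020) handled several inputs by an additive spline fit with shape constraints, and Fang et al. (2022) replaced the mean by a quantile. The available theory bounds the error in the level by the uniform error of the first step. To our knowledge, neither its exact size nor its limit law is known. Extreme value limits are known for envelopment estimators (Daouia et al. 2010) and for the largest deviation of a univariate smoother (Bickel and Rosenblatt 1973, Wang and Yang 2009). They do not apply here, because the scaling step maximizes efficiency and estimation error jointly.

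In this paper, we study the firm that the method of Wang et al. (2020) declares fully efficient. We call it the benchmark firm. It must be nearly efficient, and it must lie where the mean output has been underestimated. With few inputs, some nearly efficient firm lies where all $d$ component errors are at their worst. With more inputs there are too few such firms, although each component is still estimated at the univariate rate. For the usual order of the number of knots, we show that the change occurs at exactly $d=p+2$. For linear splines this means three inputs.

Under the assumptions in Appendix A, Theorem 3.1 gives the exact first-order error in the level and locates the benchmark firm. It shows that the rate stated by Wang et al. (2020) needs an additional factor $(\log n)^{1/2}$. When the limiting location is unique, Theorem 3.2 gives the limit law below, at and above the critical number of inputs. The inputs may be dependent, and no undersmoothing is needed.

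The mechanism is related to the generalized random energy model of Derrida (1985) and Ruelle (1987). Stable limits for sums of random exponentials are well known in that field (Ben Arous et al. 2005), as is the loss of dependence among extremes under random subsampling (Ben Arous et al. 2008). The closest model is the nonhierarchical one of Bolthausen and Kistler (2009). Their theorem on extremes assumes an irreducibility condition, which excludes sums of independent coordinate fields. Our error field is such a sum, observed at a random set of points.

Section 2 states the model, and Section 3 gives the estimator and the main results. Section 4 describes a modified second step with a normal limit. Section 5 works out examples. Appendix A lists the assumptions, and Appendix B contains the proofs.

## 2. Additive Frontier Model

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, from
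$$Y=\rho(\mathbf X)R,\qquad \rho(\mathbf x)=\rho_0+\rho_1(x_1)+\dots+\rho_d(x_d).\tag{2.1}$$
The inputs $\mathbf X\in[0,1]^d$ have density $f$ and marginal densities $f_l$, and $E\rho_l(X_l)=0$. The unobserved efficiency $R\in[0,1]$ has conditional mean $\mu_R$ and conditional variance $\sigma_R^2$, both constant. The regression function is therefore $m=\mu_R\rho$.

## 3. Methodology and Theory

### 3.1. *Estimation Method*

Divide $[0,1]$ into $N$ equal intervals. Let $\mathcal G$ be the space of additive functions whose components are $C^{p-1}$ splines of degree $p\ge1$ on this partition. Let $\tilde m$ be the least squares fit in $\mathcal G$.

Wang et al. (2020) refit each component to its partial residuals under linear constraints. Monotonicity is imposed by making the B-spline coefficients of the first derivative nonnegative. For $p\ge2$, concavity is imposed by making those of the second derivative nonpositive. Denote the result by $\hat m$, with $\hat m=\tilde m$ if no constraint is imposed. Their second step is
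$$Z_i=Y_i/\hat m(\mathbf X_i),\qquad \hat\mu_R=1/\max_iZ_i,\qquad \hat\rho=\hat m/\hat\mu_R .$$
The benchmark firm $i^*$ is the first index maximizing $Z_i$. The relative error in the level is
$$T_n=\mu_R/\hat\mu_R-1 .$$

### 3.2. *Asymptotic Properties*

Suppose that $\log N/\log n\to\nu$, and put
$$\epsilon=(N/n)^{1/2},\qquad u=(2\log N)^{1/2},\qquad D=\frac{1+\nu}{2\nu}.$$
The pointwise error of $\hat m$ has order $\epsilon$. The number of firms within $\epsilon$ of full efficiency has order $n\epsilon=N^{D+o(1)}$. If $N\asymp n^{1/(2p+3)}$, then $D=p+2$.

Let $B^\circ$ be the B-spline with knots $0,1,\dots,p+1$ and integral one. Let $\Gamma$ be the Gram matrix of its integer translates in $L_2(\mathbb R)$. Define
$$\kappa(t,t')=\sum_{j,k\in\mathbb Z}(\Gamma^{-1})_{jk}B^\circ(t-j)B^\circ(t'-k),\qquad \kappa_p=\max_t\kappa(t,t).$$
For example, $\kappa_1=\sqrt3$. The scale of the error in the $l$-th component is
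$$s_l(x)=\frac{\sigma_R}{\mu_R}\left[\frac{\kappa_p\,E\{\rho(\mathbf X)^2\mid X_l=x\}}{f_l(x)}\right]^{1/2}.$$
With $|\cdot|$ the Euclidean norm, put
$$K(\mathbf x)=\max\left\{\sum_{l=1}^d\frac{a_ls_l(x_l)}{\rho(\mathbf x)}:\ \mathbf a\in[0,1]^d,\ |\mathbf a|^2\le D\right\},\qquad K^*=\max_{\mathbf x}K(\mathbf x).\tag{3.1}$$

The two constraints have a simple interpretation. Component $l$ is too low by $a_ls_l\epsilon u$ on a fraction of about $N^{-a_l^2}$ of its axis. Such places exist only if $a_l\le1$. A nearly efficient firm occupies one in every coordinate at once only if $|\mathbf a|^2\le D$.

**Theorem 3.1:** *Under (A1)–(A5), $T_n/(\epsilon u)\to K^*$ and $K(\mathbf X_{i^*})\to K^*$ in probability. Moreover, for every fixed $\mathbf x\in[0,1]^d$,*
$$\frac{\hat\rho(\mathbf x)}{\rho(\mathbf x)}=1+\{K^*+o_p(1)\}\left(\frac{2N\log N}{n}\right)^{1/2}.$$

Thus the leading error is positive, nonrandom, and the same in relative terms at every point.

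Theorems 3.2–3.4 of Wang et al. (2020) state the rate $O_p(\epsilon+N^{-p-1})$. Their assumptions and ours can hold together, for example in the settings of Section 5. Since $K^*>0$, that rate cannot hold as written. Its proof uses a pointwise bound of Huang (2003) as a uniform one. Their conclusion of uniform consistency is unaffected.

For the limit law we assume (A6), that $K$ has a unique maximizer $\mathbf x^*$. Then $\mathbf X_{i^*}\to\mathbf x^*$ in probability. Put $s_l^*=s_l(x_l^*)/\rho(\mathbf x^*)$. When $d\ge D$, let $\lambda$ be the smallest positive solution of
$$\sum_{l=1}^d\min(1,\lambda s_l^*)^2=D .$$
The maximizer $\mathbf a^*$ in (3.1) at $\mathbf x^*$ is unique. By the Kuhn–Tucker conditions,
$$a_l^*=1\ \text{ if } d\le D,\qquad a_l^*=\min(1,\lambda s_l^*)\ \text{ if } d\ge D.\tag{3.2}$$
We call the inputs in $\mathcal S=\{l:\lambda s_l^*>1\}$ saturated.

Let $\beta=1$ if $p=1$ and $\beta=1/2$ if $p\ge2$, and set
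$$\Delta_n=n\epsilon\,N^{-d}\,u^{-1-2d\beta}.$$
Let $G_0,\dots,G_d$ have distribution function $\exp(-e^{-y})$. For $l\in\mathcal S$, let $S_l$ be positive stable with $Ee^{-tS_l}=\exp\{-t^{1/(\lambda s_l^*)}\}$. All these variables are independent. We write med for a median.

**Theorem 3.2:** *Assume (A1)–(A6), and suppose that $\Delta_n\to\infty$ or $\Delta_n\to0$. Then*
$$\left(\frac{2n\log N}{N}\right)^{1/2}(T_n-\operatorname{med}T_n)\ \xrightarrow{d}\ \Xi-\operatorname{med}\Xi,$$
*where*
$$\text{(i)}\quad \Xi=\sum_{l=1}^ds_l^*G_l\qquad\text{if }\Delta_n\to\infty,$$
$$\text{(ii)}\quad \Xi=\frac1\lambda\Big(G_0+\sum_{l\in\mathcal S}\log S_l\Big)\qquad\text{if }\Delta_n\to0 .$$
*In particular, if $N\asymp n^{1/(2p+3)}$, then (i) holds for $d\le p+1$ and (ii) holds for $d\ge p+2$.*

The variable $G_0+\log S_l$ has the law of $\lambda s_l^*G_0$. Hence the limit in (ii) is Gumbel when at most one input is saturated. In general, its cumulant of order $j\ge2$ is that of $G_0$ multiplied by
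$$\sum_{l\in\mathcal S}(s_l^*)^j-(|\mathcal S|-1)\lambda^{-j}.$$
Comparing power sums shows that, with two or more saturated inputs, the limit is not a finite sum of independent Gumbel variables.

Both theorems treat $d$ as fixed and $N$ as nonrandom. We determine $\operatorname{med}T_n$ only to first order, so Theorem 3.2 does not by itself give confidence intervals.

### 3.3. *Implementation*

In their computations, Wang et al. (2020) discard the ratios $Z_i$ that lie more than 1.5 interquartile ranges beyond the quartiles. Suppose that $R$ has unique quartiles $Q_1,Q_3$, and put $Q^+=Q_3+1.5(Q_3-Q_1)$. Lemmas B.2 and B.3 give $\max_i|\mu_RZ_i-R_i|=o_p(1)$.

If $Q^+>1$, the largest ratio is therefore retained with probability tending to one, and both theorems apply unchanged. If $Q^+<1$, the trimmed estimator is inconsistent. The three efficiency laws in their simulations have $Q^+\approx1.33$, $Q^+=3/2$ and $Q^+=33/32$, so all fall in the first case.

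## 4. Extensions

The inflation in Theorem 3.1 can be removed by using order statistics deep enough to average the first-step errors. We then extrapolate to the endpoint, in the manner of Robson and Whitlock (1964). Let $Z_{[k]}$ be the $k$-th largest ratio, take $k_n=\lceil n\epsilon^{3/4}\rceil$, and define
$$1/\check\mu_R=2Z_{[k_n]}-Z_{[2k_n]},\qquad \check\rho=\hat m/\check\mu_R .$$
Let $\rho_N$ be the projection of $\rho$ on $\mathcal G$ in $L_2(f)$.

**Theorem 4.1:** *Under (A1)–(A5) and (A7), $\check\mu_R-\mu_R=o_p(\epsilon)$. For every fixed $\mathbf x\in(0,1)^d$,*
$$\frac{\check\rho(\mathbf x)-\rho_N(\mathbf x)}{\epsilon\,\{\sum_ls_l(x_l)^2\kappa(Nx_l,Nx_l)/\kappa_p\}^{1/2}}\ \xrightarrow{d}\ \mathcal N(0,1).$$
*If $n=o(N^{2p+3})$, then $\rho_N(\mathbf x)$ may be replaced by $\rho(\mathbf x)$.*

## 5. Examples

Throughout this section the inputs are independent and uniform, $R$ is uniform and independent of them, $d\ge2$, $p=1$ and $N\asymp n^{1/5}$. Thus $D=3$ and $\kappa_1\sigma_R^2/\mu_R^2=3^{-1/2}$.

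### 5.1. *Location of the Benchmark Firm*

Let every $\rho_l$ be strictly increasing. Put $y=\rho_0+\rho_l(x_l)$ and $v=\sum_{k\ne l}\operatorname{var}\rho_k(X_k)$. The ratio $s_l(x_l)/\rho(\mathbf x)$ is largest when the other inputs are zero. It is then proportional to $(y^2+v)^{1/2}/(y+c)$, where $c=\sum_{k\ne l}\rho_k(0)<0$, and this decreases strictly in $y$.

So (A6) holds with $\mathbf x^*=\mathbf 0$. The firm declared fully efficient is asymptotically one of the smallest, although efficiency is independent of size.

### 5.2. *Inputs of Equal Importance*

Let $\rho(\mathbf x)=1+d^{-1}\sum_lx_l$. All $s_l^*$ equal
$$s=3^{-1/4}\left\{\Big(\frac{3d-1}{2d}\Big)^2+\frac{d-1}{12d^2}\right\}^{1/2}.$$
For $d=2$ we obtain $K^*=2s$ and $\Xi=s(G_1+G_2)$. For $d\ge3$ no input is saturated, $K^*=s(3d)^{1/2}$ and $\Xi=s(d/3)^{1/2}G_0$.

### 5.3. *Inputs of Unequal Importance*

Let $\rho(\mathbf x)=1+x_1+2x_2+3x_3$. The values of $(s_l^*)^2$ are $3^{-1/2}$ times $40/3$, $59/6$ and $20/3$. Here $\lambda=1/s_3^*$, and the first two inputs are saturated. Hence
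$$\Xi=s_3^*(G_0+\log S_1+\log S_2),$$
where $S_1$ and $S_2$ have indices $(1/2)^{1/2}$ and $(40/59)^{1/2}$.

## Appendix A. Assumptions

The integers $d\ge1$ and $p\ge1$ are fixed.

(A1) The pairs $(\mathbf X_i,R_i)$ are i.i.d., and $f$ is continuous and positive on $[0,1]^d$.

(A2) $R\in[0,1]$, $E(R\mid\mathbf X)=\mu_R$ and $\operatorname{var}(R\mid\mathbf X)=\sigma_R^2>0$. As $t\downarrow0$, $P(R>1-t\mid\mathbf X=\mathbf x)/t$ converges uniformly to a continuous positive function $g(\mathbf x)$.

(A3) $\rho>0$ on $[0,1]^d$, and each $\rho_l\in C^{p+1}[0,1]$.

(A4) $\log N/\log n\to\nu\in(0,1/2)$ and $n=O(N^{2p+3})$.

(A5) If monotonicity is imposed on component $l$, then $\min\rho_l'>0$ and $\nu<1/3$. If concavity is imposed on it, then $\max\rho_l''<0$, $p\ge2$ and $\nu<1/5$.

(A6) The function $K$ in (3.1) has a unique maximizer on $[0,1]^d$.

(A7) $P(R>1-t\mid\mathbf X=\mathbf x)=g(\mathbf x)t+O(t^2)$ uniformly in $\mathbf x$.

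Assumption (A2) is a conditional form of the corresponding assumption of Wang et al. (2020), and follows from it when $R$ and $\mathbf X$ are independent. Assumption (A4) allows both the optimal order of $N$ and undersmoothing. At the optimal order, the restrictions on $\nu$ in (A5) hold automatically. The maximizer in (A6) may lie on the boundary. For $d=1$, (A6) says that $f$ has a unique minimizer.

## Appendix B. Lemmas and Proofs

Assumptions (A1)–(A5) are in force throughout. The positive constants $c,C$ may change from line to line. We write "w.h.p." for "with probability tending to one". By (A4), both $\epsilon$ and $N/\sqrt n$ are $O(N^{-c})$, and $\log n\asymp u^2$.

**Lemma B.1:** *Let $t_0=(p+1)/2$. The function $\kappa(t,t)$ attains its maximum exactly on $t_0+\mathbb Z$. The function $\psi(t)=\kappa(t_0,t_0+t)/\kappa_p$ satisfies $\psi(t)\le1-c\min(1,t^2)$.*

**Proof.** Let $\gamma(\omega)\in(0,1]$ be the symbol of the Toeplitz matrix $\Gamma$, and put $\Psi_\omega(t)=\sum_je^{ij\omega}B^\circ(t-j)$. Then
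$$\kappa(t,t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\Psi_\omega(t)|^2}{\gamma(\omega)}\,d\omega .$$
The ratio $\Psi_\omega(t_0+t)/\Psi_\omega(t_0)$ is the cardinal spline interpolant of degree $p$ to $e^{i\omega t}$ at the integers. For $0<|\omega|<\pi$, its modulus is less than one unless $t\in\mathbb Z$ (de Boor 1976). This proves the first claim.

Put $w_j=B^\circ(t_0+t-j)-B^\circ(t_0-j)$. Then
$$2\kappa_p\{1-\psi(t)\}\ge w^T\Gamma^{-1}w\ge|w|^2 .$$
Since $\sum_jjw_j=t$, we have $|w|\ge c|t|$ for $|t|\le p+1$. For larger $|t|$, the two sequences defining $w$ have disjoint supports, so $|w|\ge c$. ■

Let $\delta=\epsilon^{1/2}$, and let $\mathcal E=\{i:R_i>1-\delta\}$ be the set of nearly efficient firms. The next lemma replaces the first-step error by a Gaussian field that is independent of them.

**Lemma B.2:** *On an extended probability space there are independent Brownian motions $\mathbb W_1,\dots,\mathbb W_d$, jointly independent of $\{(i,\mathbf X_i,R_i):i\in\mathcal E\}$, and random splines $W_l(x)=\int_0^Nk_l(x,t)\,d\mathbb W_l(t)$ with nonrandom kernels $k_l$, such that the following hold.*

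*(a) The function $b=(\rho-\rho_N)/\epsilon$ satisfies $\|b\|_\infty\le CN^{-p-1}/\epsilon$. It can be written as $\sum_lb_l(x_l)$, with $|b_l^{(j)}|\le CN^j$ between knots for $j=0,1,2$.*

*(b) $\|(\rho_N-\tilde m/\mu_R)/\epsilon-\sum_lW_l\|_\infty=O_p(N^{-c})$ and $\|W_l\|_\infty=O_p(u)$.*

*(c) $|k_l(x,t)|\le Ce^{-c|Nx-t|}$. Uniformly as $Nx$ and $Nx'$ move away from both $0$ and $N$,*
$$\operatorname{cov}\{W_l(x),W_l(x')\}=s_l(x)^2\kappa(Nx,Nx')/\kappa_p+o(1).$$

**Proof.** *Step 1: stability.* Let $\mathbf B=(B_j)$ be the B-spline basis summing to one, and write $B_{lj}(\mathbf x)=B_j(x_l)$. Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ be the population and empirical inner products.

The matrix $\Gamma_l=NE\{\mathbf B(X_l)\mathbf B(X_l)^T\}$ is banded, with eigenvalues in $[c,C]$ (de Boor 2001). The inverse of such a matrix has entries bounded by $Ce^{-c|j-j'|}$ (Demko et al. 1984). We claim that, for $\varphi\in\mathcal G$,
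$$\|\varphi\|_\infty\le C\|\varphi\|_*,\qquad\text{where }\|\varphi\|_*=N\max_{l,j}|\langle\varphi,B_{lj}\rangle| .\tag{B1}$$

Write $\varphi=\sum_l\varphi_l$, where $\varphi_l=\mathbf B^T\alpha_l$ and $\int_0^1\varphi_l=0$ for $l\ge2$. By (A1), $N^{-1}|\alpha_l|_1\le C\|\varphi_l\|_2\le C\|\varphi\|_2$. Hence
$$\|\varphi\|_2^2=\sum_{l,j}\alpha_{lj}\langle\varphi,B_{lj}\rangle\le C\|\varphi\|_2\|\varphi\|_* .$$
Moreover,
$$(\Gamma_l\alpha_l)_j=N\langle\varphi,B_{lj}\rangle-\sum_{k\ne l}N\langle\varphi_k,B_{lj}\rangle .$$
Since $f$ is bounded, each term of the last sum is at most $C\|\varphi_k\|_2$ in absolute value. Thus $|\alpha_l|_\infty\le C\|\varphi\|_*$, which proves (B1).

Choose $\varphi^0\in\mathcal G$ with $\|\rho-\varphi^0\|_\infty\le CN^{-p-1}$, and apply (B1) to $\rho_N-\varphi^0$. This gives $\|\rho-\rho_N\|_\infty\le CN^{-p-1}=O(\epsilon)$. For the derivative bounds in (a), compare with the Taylor polynomial of $\rho_l$ on each knot interval and use Markov's polynomial inequality.

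*Step 2: linearization.* Define
$$\xi_l=\epsilon\sum_i\mathbf B(X_{il})\rho(\mathbf X_i)(1-R_i/\mu_R),\qquad \varphi^*(\mathbf x)=\sum_l\mathbf B(x_l)^T\Gamma_l^{-1}\xi_l ,$$
and put $\tilde\varphi=(\rho_N-\tilde m/\mu_R)/\epsilon$. The normal equations read
$$N\langle\tilde\varphi,B_{lj}\rangle_n=\xi_{lj}-N\langle b,B_{lj}\rangle_n .$$
Note that $\langle b,B_{lj}\rangle=0$, and that $E(B_{kj'}B_{lj})^2\le CN^{-2}$ for $k\ne l$. Bernstein's inequality and a union bound give, uniformly in $l$ and $j$,
$$\xi_{lj}=O_p(u),\qquad N\langle b,B_{lj}\rangle_n=O_p(\epsilon u),$$
$$N\sum_{k,j'}\big|\langle B_{kj'},B_{lj}\rangle_n-\langle B_{kj'},B_{lj}\rangle\big|=O_p(Nu/\sqrt n).$$

Also, $N\langle\varphi^*,B_{lj}\rangle-\xi_{lj}$ is a linear combination of the entries of $\xi_k$, $k\ne l$, with nonrandom coefficients of order $O(1/N)$. It is thus a sum of $n$ independent centered terms bounded by $C\epsilon/N$. By Hoeffding's inequality it is $O_p(uN^{-1/2})$ uniformly.

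These bounds give $\|\tilde\varphi-\varphi^*\|_*\le O_p(N^{-c})(1+\|\tilde\varphi\|_\infty)$. Since $\|\varphi^*\|_\infty=O_p(u)$, (B1) yields $\|\tilde\varphi-\varphi^*\|_\infty=O_p(N^{-c})$.

*Step 3: independence.* Replace each observation in $\mathcal E$ by an independent draw from the law of $(\mathbf X,R)$ given $R\le1-\delta$. The resulting sample is i.i.d. and independent of $\{(i,\mathbf X_i,R_i):i\in\mathcal E\}$.

Compute $\xi=(\xi_1,\dots,\xi_d)$ from the new sample, subtract its mean, and call the result $\xi'$. Each entry of $\xi-\xi'$ is a sum of independent centered terms bounded by $C\epsilon$, with total variance $O(\delta)$. Bernstein's inequality gives $|\xi-\xi'|_\infty=O_p(N^{-c})$.

*Step 4: Gaussian coupling.* We use Theorem 1.1 of Zhai (2018). For $n$ i.i.d. centered vectors in $\mathbb R^k$ with norms at most $L$, it bounds the quadratic Wasserstein distance between their normalized sum and the Gaussian law with the same covariance by $5\sqrt k\,L(1+\log n)/\sqrt n$. Here $k=O(N)$ and $L=O(\sqrt N)$. So $\xi'$ can be coupled within $O_p(N^{-c})$ of a Gaussian vector with covariance $\Sigma=\operatorname{cov}\xi'$.

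Put $\sigma_l=f_ls_l/\sqrt{\kappa_p}$, and let $\Omega$ be block diagonal with blocks
$$\Omega_l=\operatorname{cov}\xi_l=\int_0^N\mathbf B(t/N)\mathbf B(t/N)^T\sigma_l(t/N)^2\,dt .$$
In each row of $\Theta=\Sigma-\Omega$, a bounded number of entries are $O(\delta+1/N)$ and the rest are $O(1/N)$. The positive and negative parts $\Theta_\pm$ of this symmetric matrix therefore have diagonal entries at most $\{(\Theta^2)_{jj}\}^{1/2}=O(N^{-c})$.

Since $\Sigma+\Theta_-=\Omega+\Theta_+$, the Gaussian laws with covariances $\Sigma$ and $\Omega$ can be coupled within $O_p(N^{-c})$ in the maximum norm. Represent the $l$-th block of the second vector as $\int_0^N\mathbf B(t/N)\sigma_l(t/N)\,d\mathbb W_l(t)$. These couplings use only $\xi'$ and auxiliary randomness, so they preserve the independence from Step 3. Part (b) and the decay bound in (c) now hold with
$$k_l(x,t)=\mathbf B(x)^T\Gamma_l^{-1}\mathbf B(t/N)\sigma_l(t/N).$$

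*Step 5: covariance.* Take a sequence $x\to x_0$ with $Nx$ and $N(1-x)$ tending to infinity, and shift the indices by $\lfloor Nx\rfloor$. Entrywise, $\Gamma_l\to f_l(x_0)\Gamma$ and $\Omega_l\to\sigma_l(x_0)^2\Gamma$. By the exponential decay, every entrywise limit of $\Gamma_l^{-1}$ is the bounded inverse of $f_l(x_0)\Gamma$. Dominated convergence gives $\Gamma_l^{-1}\Omega_l\Gamma_l^{-1}\to s_l(x_0)^2\Gamma^{-1}/\kappa_p$. Both matrices decay exponentially off the diagonal, which proves (c). ■

**Lemma B.3:** *W.h.p., $\hat m=\tilde m$.*

**Proof.** Lemma B.2 gives $\|\tilde m-m\|_\infty=O_p(\epsilon u)$. Suppose that the $j$-th derivative of component $l$ is constrained. Taylor expansion, Markov's polynomial inequality and (A5) give
$$\|\tilde m_l^{(j)}-\mu_R\rho_l^{(j)}\|_\infty=O_p(N^j\epsilon u)=o_p(1).$$
B-splines are locally stable and sum to one. Hence each B-spline coefficient of $\tilde m_l^{(j)}$ is uniformly within $o_p(1)$ of a value of $\mu_R\rho_l^{(j)}$, and w.h.p. all have the required sign. Each $\tilde m_l$ is then feasible, and it already minimizes its refitting criterion. ■

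Put $U_i=(1-R_i)/\epsilon$ and
$$e(\mathbf x)=\sum_l\{W_l(x_l)+b_l(x_l)\}/\rho(\mathbf x).$$
By Lemmas B.2 and B.3, uniformly in $i$,
$$\mu_RZ_i-1=\epsilon\{e(\mathbf X_i)-U_i+O_p(N^{-c})\}\quad(i\in\mathcal E),\qquad \mu_RZ_i-1\le-\delta+O_p(\epsilon u)\quad(i\notin\mathcal E).\tag{B2}$$
Since $\min_iU_i=o_p(1)$, it follows that $i^*\in\mathcal E$ and $U_{i^*}\le u^2$ w.h.p.

We next split each $W_l$ into independent pieces. Let $r=\lceil u^{1/2}\rceil$. Cut axis $l$ at the points $x$ with $Nx\in t_0+1/2+2r\mathbb Z$, and delete every $r$-th piece. The $r$ ways of doing this delete disjoint sets. So one nonrandom choice deletes $X_{i^*l}$ with probability at most $1/r$, and we fix that choice.

The remaining maximal intervals are called *blocks*, and their products are called *boxes*. A block is *inner* if its distance from $\{0,1\}$ exceeds $r/N$. At most two blocks on each axis are not inner.

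For $x$ in a block $I$, define $W_I(x)$ by restricting the integral for $W_l(x)$ to the $r$-neighborhood of $NI$. These neighborhoods do not overlap, so the $W_I$ are independent. On each knot interval, $W_l-W_I$ is a Gaussian polynomial with standard deviation $O(e^{-cr})$. Hence
$$\max_I\sup_I|W_l-W_I|=O_p(ue^{-cr})=o_p(1/u).$$
Through the proof of Theorem 3.2, we use $W_I$ in place of $W_l$ in the definition of $e$. Let $\mathcal X$ be any nonrandom union of boxes containing $\mathbf X_{i^*}$ w.h.p. By (B2),
$$T_n/\epsilon=\max\{e(\mathbf X_i)-U_i:\ i\in\mathcal E,\ \mathbf X_i\in\mathcal X\}+o_p(1/u),\tag{B3}$$
and $i^*$ attains this maximum up to $o_p(1/u)$.

Only $O(u)$ B-splines meet a block. Thus $W_I(x)=\phi_I(x)^T\zeta_I$, where the $\zeta_I$ are independent standard normal vectors of dimension $O(u)$, and $\phi_I$ is nonrandom with $|\phi_I|\le C$. Uniformly on inner blocks,
$$\phi_I(x)^T\phi_I(x')=s_l(x)^2\kappa(Nx,Nx')/\kappa_p+o(1).\tag{B4}$$
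Put $A_I=|\zeta_I|/u$, and for a box put $\mathbf A=(A_{I_1},\dots,A_{I_d})$. Since $u=o(\log N)$, the Chernoff bound for chi-squared variables gives, for fixed $a>0$,
$$P(A_I>a)\le N^{-a^2+o(1)},\qquad P(|\mathbf A|>a)\le N^{-a^2+o(1)}.\tag{B5}$$

**Lemma B.4:** *Both $T_n/(\epsilon u)$ and $K(\mathbf X_{i^*})$ converge in probability to $K^*$. W.h.p., the box containing $\mathbf X_{i^*}$ consists of inner blocks.*

**Proof.** For the lower bound, fix $\mathbf x$ and $\mathbf a\in(0,1)^d$ with $|\mathbf a|^2<D$. Fix also a small neighborhood of each $x_l$. In every inner block $I$ of that neighborhood, choose $x_I$ with $Nx_I\in t_0+\mathbb Z$. By (B4), $|\phi_I(x_I)|=s_l(x_I)+o(1)$.

The events $W_I(x_I)>a_lu|\phi_I(x_I)|$ are independent, and each has probability $N^{-a_l^2+o(1)}$. So $N^{1-a_l^2+o(1)}$ of them occur w.h.p. By Markov's polynomial inequality, $W_I$ changes by $O_p(1)$, uniformly in $I$, within distance $1/(Nu)$ of $x_I$.

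The products of these short intervals have total volume $N^{-|\mathbf a|^2+o(1)}$. Given the Brownian motions, the number of firms in this set with $U_i\le1$ is binomial with mean $N^{D-|\mathbf a|^2+o(1)}\to\infty$. Apply (B3), shrink the neighborhoods, and optimize over $\mathbf x$ and $\mathbf a$. This gives $T_n/(\epsilon u)\ge K^*-o_p(1)$.

For the upper bound, fix $\eta>0$. By (B5), w.h.p. all $A_I\le1+\eta$. The expected number of firms with $U_i\le u^2$ is $N^{D+o(1)}$, and these firms are independent of the $\zeta_I$. So w.h.p. none of them lies in a box with $|\mathbf A|^2>D+\eta$. The blocks that are not inner have $A_I=o_p(1)$.

For the box containing $\mathbf X_{i^*}$, (B4) and the Cauchy–Schwarz inequality now give
$$\frac{T_n}{\epsilon u}\le\sum_l\frac{A_{I_l}s_l(X_{i^*l})}{\rho(\mathbf X_{i^*})}+o_p(1)\le K(\mathbf X_{i^*})+o_p(1).$$
This proves both limits. It also shows that $(\mathbf X_{i^*},\mathbf A)$ approaches the compact set of joint maximizers in (3.1). As in (3.2), every $a_l$ is positive on that set. Hence the blocks are inner w.h.p. ■

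Assume (A6) in Lemmas B.5–B.7. Let $\mathcal I_l$ be the set of inner blocks within distance $\eta_n$ of $x_l^*$. Choose $\eta_n\to0$ so slowly that $\eta_n\ge1/u$ and each $X_{i^*l}$ lies in a block of $\mathcal I_l$ w.h.p. Then $|\mathcal I_l|=N^{1+o(1)}$. From now on, boxes are taken from $\mathcal I_1\times\dots\times\mathcal I_d$, and $\mathcal X$ is their union.

Put $t_n=\operatorname{med}(T_n)/\epsilon$, so that $t_n/u\to K^*$. For $I\in\mathcal I_l$ define
$$V_I(x)=\frac{W_I(x)+b_l(x)-t_n\{\rho_l(x)-\rho_l(x_l^*)\}}{\rho(\mathbf x^*)},\qquad M_I=\max_IV_I .$$
Then $V_I=W_I/\rho(\mathbf x^*)+o(u)$, with a nonrandom uniform remainder. Because $\rho$ is additive, we have the exact identity
$$e(\mathbf x)-t_n=\frac{\rho(\mathbf x^*)}{\rho(\mathbf x)}\Big\{\sum_lV_{I_l}(x_l)-t_n\Big\}.\tag{B6}$$

**Lemma B.5:** *Uniformly for $I\in\mathcal I_l$ and for $a$ in compact subsets of $(0,\infty)$, we have $P(M_I>as_l^*u)=N^{-a^2+o(1)}$. The law of $M_I$ is absolutely continuous in this range, with hazard rate $\{1+o(1)\}au/s_l^*$ at $as_l^*u$.*

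**Proof.** The upper bound on the probability follows from $M_I/u\le\{s_l^*+o(1)\}A_I+o(1)$ and (B5). The lower bound follows by evaluating $V_I$ at one point with $Nx\in t_0+\mathbb Z$.

For the hazard rate we use a standard device for Gaussian suprema (Lifshits 1995). Let $\Phi$ be the standard normal distribution function. If $M$ is a convex function of a standard normal vector, then $\chi(z)=\Phi^{-1}\{P(M\le z)\}$ is concave (Ehrhard 1983).

For $M=M_I$, the first claim says that $\chi(as_l^*u)/u\to a$. By concavity, the one-sided derivatives converge locally uniformly, so $\chi'(as_l^*u)\to1/s_l^*$. The hazard rate equals $\chi'\,\Phi'(\chi)/\{1-\Phi(\chi)\}$, which is asymptotic to $\chi'\chi$. ■

Define $\bar M_l$ by $\sum_{I\in\mathcal I_l}P(M_I>\bar M_l)=1$, so that $\bar M_l/u\to s_l^*$. Put
$$z_I=u(M_I-\bar M_l),\qquad F_l(z)=\sum_{I\in\mathcal I_l}P(z_I>z),\qquad z_l^*=(a_l^*-1)s_l^*u^2 .$$
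Lemma B.5 gives
$$F_l(z)\to e^{-z/s_l^*}\ \text{ for fixed } z,\qquad -\frac{F_l'(z)}{F_l(z)}=\frac{a_l^*}{s_l^*}+o(1)\ \text{ for } z=z_l^*+o(u^2).\tag{B7}$$
The $z_I$ are independent, and $\max_IP(z_I>z)\to0$. Hence, on every half-line $[z,\infty)$, the point sets $\{z_I:I\in\mathcal I_l\}$ converge to independent Poisson processes $\mathcal P_l$. The expected number of points of $\mathcal P_l$ above $z$ is $e^{-z/s_l^*}$.

Finally, put $q=1+d\beta$ and
$$\tau_n=u\Big(t_n-\sum_l\bar M_l\Big),\qquad H(\tau)=\sum_{\text{boxes}}\Big(\sum_lz_{I_l}-\tau\Big)_+^q .$$
Since $K^*=\sum_la_l^*s_l^*$, we have $\tau_n=\sum_lz_l^*+o(u^2)$. Write $P_n(y)=P\{u(T_n/\epsilon-t_n)\le y\}$.

**Lemma B.6:** *There is a constant $c_0>0$ such that, for all fixed $y$ and $\eta\in(0,1)$,*
$$Ee^{-(1+\eta)c_0\Delta_nH(\tau_n+y-\eta)}-o(1)\ \le\ P_n(y)\ \le\ Ee^{-(1-\eta)c_0\Delta_nH(\tau_n+y+\eta)}+o(1).$$
*There is also a nonrandom $w_n=o(u^2)$ such that these bounds remain true after omitting from $H$ any boxes that have $z_{I_l}>z_l^*+w_n$ for some $l$.*

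**Proof.** Condition on the Brownian motions, and work on the event that all $A_I\le2$. The maximum in (B3) is at most $t_n+y/u$ with conditional probability $(1-\Lambda/n)^n=e^{-\Lambda}+o(1)$, where
$$\Lambda=n\int_{\mathcal X}P\big[1-R<\epsilon\{e(\mathbf x)-t_n-y/u\}\mid\mathbf X=\mathbf x\big]f(\mathbf x)\,d\mathbf x$$
and $e$ is held fixed. By (A2) and (B6), up to factors $1+o(1)$, $\Lambda$ lies between the values at $y'=y\pm\eta/2$ of
$$n\epsilon f(\mathbf x^*)g(\mathbf x^*)\sum_{\text{boxes}}\int_{I_1\times\dots\times I_d}\Big\{\sum_lV_{I_l}(x_l)-t_n-y'/u\Big\}_+d\mathbf x .\tag{B8}$$
It suffices to show that (B8) equals $\{c_0+o(1)\}\Delta_nH(\tau_n+y')+o_p(1)$ for each fixed $y'$. The remainder in (B3) is then absorbed by a further shift of $\eta/2$.

*Negligible boxes.* For large $n$, only boxes with $\sum_lM_{I_l}>t_n-1$ contribute to either expression. Each contributes at most $N^{D-d+o(1)}$. For fixed $\eta'>0$, (B5) shows that the boxes with $|\mathbf A|^2>D+\eta'$ have expected total contribution at most $N^{-\eta'+o(1)}$.

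Let $\eta'\to0$ slowly. At the cost of $o_p(1)$, we may keep only the contributing boxes with $|\mathbf A|^2\le D+o(1)$ and $\max_lA_{I_l}\le1+o(1)$. These satisfy
$$M_{I_l}/u\le s_l^*A_{I_l}+o(1),\qquad \sum_lM_{I_l}/u\ge K^*-o(1).$$
Since $\mathbf a^*$ is unique, it follows that, at a nonrandom rate,
$$A_{I_l}\to a_l^*,\qquad M_{I_l}/u\to a_l^*s_l^* .\tag{B9}$$
In particular, all retained boxes have $z_{I_l}\le z_l^*+w_n$ for some $w_n=o(u^2)$.

*Shape of the peaks.* Let $I\in\mathcal I_l$ satisfy (B9), and let $x_0$ maximize $V_I$. The inequalities
$$\phi_I(x_0)^T\zeta_I\le|\phi_I(x_0)|\,|\zeta_I|\le\{s_l(x_l^*)+o(1)\}|\zeta_I|$$
are then asymptotic equalities. The first equality gives $\zeta_I/u=a_l^*\phi_I(x_0)/s_l(x_l^*)+o(1)$ in norm. By (B4) and Lemma B.1, the second shows that $Nx_0$ is within $o(1)$ of some $t_I\in t_0+\mathbb Z$. By the choice of the cuts, $t_I$ is at least $1/2$ from the ends of $NI$.

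Using (B4) again, uniformly on the block,
$$V_I\{(t_I+t)/N\}/u=a_l^*s_l^*\psi(t)+o(1).$$
On $[-1/2,0]$ and on $[0,1/2]$, the first two derivatives in $t$ converge as well. Indeed, the Gaussian part is a polynomial there, and the nonrandom part contributes $O(1/u)$ by Lemma B.2(a).

By Lemma B.1, $\psi$ stays below one away from zero. If $p=1$, it has nonzero slopes of opposite signs at zero. If $p\ge2$, then $\psi$ and $V_I$ are twice continuously differentiable near the peak, and $\psi''(0)<0$. For $p=2$ this uses the fact that $t_0$ is not a knot. In both cases there is a constant $c_l>0$ such that, uniformly for $0<z\le o(u)$,
$$\operatorname{Leb}\{x\in I:V_I(x)>M_I-z\}=\{c_l+o(1)\}N^{-1}(z/u)^\beta .\tag{B10}$$

For a retained box, put $z=\sum_lM_{I_l}-t_n-y'/u$, which is $o(u)$. The integrand in (B8) is $\{z-\sum_l(M_{I_l}-V_{I_l})\}_+$. It decreases in each difference $M_{I_l}-V_{I_l}$, so (B10) can be applied one coordinate at a time. For a constant $c'>0$, the integral is therefore
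$$\{c'+o(1)\}N^{-d}u^{-d\beta}z_+^q=\{c'+o(1)\}N^{-d}u^{-1-2d\beta}(uz)_+^q .$$
Since $uz=\sum_lz_{I_l}-\tau_n-y'$, summing over the boxes completes the proof. ■

**Lemma B.7:** *Suppose that $\Delta_n\to0$. After an omission of boxes permitted by Lemma B.6, there are constants $h_n>0$ such that, for every $y$,*
$$H(\tau_n+y)/h_n\ \xrightarrow{d}\ e^{-\lambda y}\prod_{l\in\mathcal S}S_l .$$

**Proof.** Here $d\ge D$, and the complement $\mathcal U$ of $\mathcal S$ is nonempty. We first note that $\tau_n\to-\infty$. Otherwise the Poisson convergence would give $H(\tau_n-2)=O_p(1)$ along a subsequence. Lemma B.6 would then give $P_n(-1)\to1$, which is impossible because zero is a median.

Enlarge $w_n=o(u^2)$ so that $w_n-|\tau_n-\sum_lz_l^*|\to\infty$. Fix $\omega_0>0$. For $l\in\mathcal U$, put
$$\theta_l=z_l^*+w_n\ \text{ if } a_l^*<1,\qquad \theta_l=\omega_0\ \text{ if } a_l^*=1,$$
and omit the blocks with $z_I>\theta_l$. Omissions of the first kind are permitted by Lemma B.6. Those of the second kind change $H$ with probability at most $\sum_le^{-\omega_0/s_l^*}+o(1)$.

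It therefore suffices to prove the claim for each fixed $\omega_0$, with $h_n$ depending on $\omega_0$. A diagonal argument with $\omega_0\to\infty$ then gives the lemma for rational $y$, and monotonicity gives it for all $y$.

Put $L_n=\sum_{l\in\mathcal U}\theta_l-\tau_n$. Then $L_n\to\infty$ and $L_n=o(u^2)$. For $l\in\mathcal U$, the points $v_I=\theta_l-z_I\ge0$ have intensity $\pi_l(v)=-F_l'(\theta_l-v)$. Since $a_l^*/s_l^*=\lambda$ on $\mathcal U$, (B7) gives, uniformly for $0\le v,v'\le2L_n$,
$$\pi_l(v+v')=\{1+o(1)\}\,e^{\{\lambda+o(1)\}v'}\pi_l(v).\tag{B11}$$
Summing over tuples of blocks indexed by $\mathcal U$, define
$$H_{\mathcal U}(L)=\sum\Big(L-\sum_{l\in\mathcal U}v_{I_l}\Big)_+^q,\qquad h(L)=EH_{\mathcal U}(L)=\int_{\mathbf v\ge0}\Big(L-\sum_lv_l\Big)_+^q\prod_l\pi_l(v_l)\,d\mathbf v .$$
In Steps 1–3, $L=L_n+O(1)$, and $Q$ is the probability law with density proportional to the last integrand.

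*Step 1: $Q(v_l<\omega)\to0$ for each fixed $\omega>0$ and $l\in\mathcal U$.* On this event, either some $v_k$ with $k\ne l$, or the slack $L-\sum_kv_k$, is at least $(L-\omega)/d$. This covers the event by at most $d$ sets.

Fix an integer $J$, and translate each set by adding $j\omega$ to $v_l$, for $j=1,\dots,J$. For a set on which $v_k$ is large, also subtract $j\omega$ from $v_k$. By (B11), each translation multiplies the density by at least $1-o(1)$. The $J$ translates are disjoint, so each set has probability at most $1/J+o(1)$. Now let $J\to\infty$.

*Step 2: growth of $h$.* Substituting $v_l+v'$ for $v_l$ and using (B11) gives, for $0\le v'\le L$,
$$h(L)\,Q(v_l\ge v')=\{1+o(1)\}\,e^{\{\lambda+o(1)\}v'}h(L-v').$$
Together with Step 1, this shows that
$$h(L_n+v)/h(L_n)\to e^{\lambda v}\quad\text{locally uniformly in } v.\tag{B12}$$
It also shows that, for fixed $\lambda'\in(0,\lambda)$ and $v_0$, and all large $n$,
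$$h(L_n+v)\le Ce^{\lambda'v}h(L_n)\quad\text{for all } v\le v_0 .\tag{B13}$$

*Step 3: $H_{\mathcal U}(L)/h(L)\to1$ in mean.* Let $H'$ be the part of $H_{\mathcal U}(L)$ in which all $v_{I_l}\ge\omega$. By Step 1, the rest has expectation $o\{h(L)\}$.

For nonempty $\mathcal V\subseteq\mathcal U$, let $h_{\mathcal V}(\mathbf v_{\mathcal V})$ be the integral of $(L-\sum_lv_l)_+^q$ against $\prod_{l\in\mathcal U\setminus\mathcal V}\pi_l(v_l)\,dv_l$. Expand $(H')^2$ according to the set $\mathcal V$ of coordinates in which two tuples share a block. By independence,
$$\operatorname{var}H'\le\sum_{\mathcal V\ne\emptyset}\int_{\mathbf v_{\mathcal V}\ge\omega}h_{\mathcal V}(\mathbf v_{\mathcal V})^2\prod_{l\in\mathcal V}\pi_l(v_l)\,dv_l .$$
The function $h_{\mathcal V}$ decreases in each coordinate. On the region of integration we therefore have $h(L)\ge h_{\mathcal V}(\mathbf v_{\mathcal V})\prod_{l\in\mathcal V}\int_0^\omega\pi_l$. Hence
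$$\frac{\operatorname{var}H'}{h(L)^2}\le\sum_{\mathcal V\ne\emptyset}\ \prod_{l\in\mathcal V}\Big(\int_0^\omega\pi_l\Big)^{-1}.$$
By (B7), $\int_0^\omega\pi_l=F_l(\theta_l)\{e^{\lambda\omega}-1+o(1)\}$, and $F_l(\theta_l)\ge F_l(\omega_0)$ is bounded away from zero. Let $n\to\infty$ and then $\omega\to\infty$.

*Step 4: the saturated inputs.* If $\mathcal S$ is empty, Step 3 and (B12) finish the proof. Otherwise, summing over tuples of blocks indexed by $\mathcal S$,
$$H(\tau_n+y)=\sum H_{\mathcal U}\Big(L_n-y+\sum_{l\in\mathcal S}z_{I_l}\Big).$$
These $z_{I_l}$ are independent of $H_{\mathcal U}$. Work on the event that all of them are at most $\omega_1$. Its probability is close to one when $\omega_1$ is large.

There are $O_p(1)$ tuples with all $z_{I_l}\ge-\omega$. By Step 3 and (B12), each contributes
$$h(L_n)\Big\{e^{-\lambda y}\prod_{l\in\mathcal S}e^{\lambda z_{I_l}}+o_p(1)\Big\}.$$

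In every other nonzero term, all $z_{I_l}\ge-L_n-O(1)$. In this range, (B7) holds with rate $1/s_l^*<\lambda$. Choose $\lambda'$ strictly between $\max_{l\in\mathcal S}1/s_l^*$ and $\lambda$. Then
$$\int_{-L_n-O(1)}^{-\omega}e^{\lambda'z}\,|F_l'(z)|\,dz\le Ce^{-c\omega}.$$
By (B13), these terms have expected total at most $Ce^{-c\omega}h(L_n)$, where $C$ may depend on $\omega_1$ and $y$ but not on $\omega$.

Let $n$, $\omega$ and $\omega_1$ tend to infinity in that order. We obtain
$$H(\tau_n+y)/h(L_n)\ \xrightarrow{d}\ e^{-\lambda y}\prod_{l\in\mathcal S}\ \sum_{z\in\mathcal P_l}e^{\lambda z}.$$
The points $e^{\lambda z}$, $z\in\mathcal P_l$, form a Poisson process whose expected number of points above $w$ is $w^{-1/(\lambda s_l^*)}$. By Campbell's formula, their sum is distributed as a constant multiple of $S_l$. Absorb these constants into $h_n$. ■

**Proof of Theorem 3.1**

The first two claims are in Lemma B.4. For fixed $\mathbf x$, each $W_l(x_l)$ has bounded variance. Lemmas B.2 and B.3 therefore give $\hat m(\mathbf x)/m(\mathbf x)=1+O_p(\epsilon)$. The last claim follows from $\hat\rho/\rho=(1+T_n)\hat m/m$. ■

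**Proof of Theorem 3.2**

We show that in both cases there are constants $y_n$ such that
$$P_n(y)=P(\Xi\le y+y_n)+o(1)\quad\text{for every } y.\tag{B14}$$
The distribution function of $\Xi$ is continuous and strictly increasing, so weak convergence to it is uniform.

Suppose that $\Delta_n\to\infty$. The Poisson convergence gives
$$\Xi_n=\sum_l\max_{I\in\mathcal I_l}z_I\ \xrightarrow{d}\ \sum_ls_l^*G_l .$$
We have $H(\tau)=0$ if $\Xi_n\le\tau$, and $H(\tau)\ge\eta^q$ if $\Xi_n\ge\tau+\eta$. Lemma B.6 with $\eta\downarrow0$ gives (B14) with $y_n=\tau_n$.

Suppose that $\Delta_n\to0$. For any $V\ge0$ independent of $G_0$, we have $Ee^{-V}=P(G_0+\log V\le0)$. Lemmas B.6 and B.7 therefore give (B14) with $y_n=-\lambda^{-1}\log(c_0\Delta_nh_n)$.

By the definition of $t_n$, $P_n(y)\le1/2$ for $y<0$ and $P_n(y)\ge1/2$ for $y>0$. Thus (B14) forces $y_n\to\operatorname{med}\Xi$, which proves the convergence.

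Finally, if $N\asymp n^{1/(2p+3)}$, then $\Delta_n\asymp N^{p+2-d}u^{-1-2d\beta}$. This tends to infinity for $d\le p+1$ and to zero for $d\ge p+2$. ■

**Proof of Theorem 4.1**

We return to the original field $e$ of (B2), and first show that $\int gfe=o_p(1)$. This integral equals $\langle g/\rho,\sum_lW_l+b\rangle$. Its Gaussian part has variance $O(1/N)$ by Lemma B.2(c).

Let $g^+$ be the projection of $g/\rho$ on the additive functions in $L_2(f)$, which form a closed subspace by (A1). Let $g_N^+$ be the projection of $g^+$ on $\mathcal G$. The function $b$ is bounded, additive and orthogonal to $\mathcal G$. Hence $\langle g/\rho,b\rangle=\langle g^+-g_N^+,b\rangle\to0$.

Put $\bar g=\int gf$, and let $t\asymp\epsilon^{3/4}$. W.h.p., $0<t+\epsilon e<\delta$ everywhere. Given the Brownian motions, the number of $i\in\mathcal E$ with $\epsilon\{e(\mathbf X_i)-U_i\}>-t$ is binomial. By (A7), its mean is
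$$n\Big\{\bar gt+\epsilon\int gfe+O(\epsilon^{3/2})\Big\}=n\{\bar gt+o_p(\epsilon)\}.$$
Its standard deviation is at most $\sqrt n=o(n\epsilon)$. Take $t=(jk_n/n\pm\eta\epsilon)/\bar g$ with arbitrary $\eta>0$, and use (B2). This gives
$$\mu_RZ_{[jk_n]}=1-\frac{jk_n}{n\bar g}+o_p(\epsilon),\qquad j=1,2 .$$
Therefore $\mu_R/\check\mu_R=1+o_p(\epsilon)$.

Lemmas B.2 and B.3 now give
$$\{\check\rho(\mathbf x)-\rho_N(\mathbf x)\}/\epsilon=-\sum_lW_l(x_l)+o_p(1).$$
The sum is Gaussian with variance $\sum_ls_l(x_l)^2\kappa(Nx_l,Nx_l)/\kappa_p+o(1)$. This is bounded away from zero, because $\kappa(t,t)\ge\sum_jB^\circ(t-j)^2\ge1/(p+1)$. If $n=o(N^{2p+3})$, Lemma B.2(a) gives $\|\rho-\rho_N\|_\infty=o(\epsilon)$, which proves the last claim. ■
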